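# A one-example proof of the generalization bound for maximum excluding ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The ME² algorithm learns an ellipsoid that is centered at a positive example and excludes most negative ones. For bounded i.i.d. data, Metzler et al. bounded its generalization gap using uniform stability and, through it, McDiarmid's inequality. We give a short, self-contained proof of their theorem under the same assumptions, for every confidence level and with smaller constants. Deleting a single training example gives a differential inequality for the moment generating function of the gap, and integrating it controls the mean and the tail together. No martingale, ghost example or external concentration theorem is needed.

## 1. Introduction

When positive examples are rare, as in fraud detection, one can afford to fit a separate model around each of them. The Maximum Excluding Ellipsoids algorithm (ME²) of Metzler et al. [11] does this by learning a Mahalanobis matrix $M$ and a radius $R\le B$ from $n$ negative examples. Suppose that these examples are i.i.d., that all data have norm at most $K$, and that the regularization parameters are $\mu,\lambda>0$. The main theorem of [11] (Theorem 2 there) states that, with probability at least $1-\delta$, the true and empirical risks of the learned pair satisfy

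$$
L(M,R)\le \hat L_S(M,R)+\frac{2\beta}{n}+(4\beta+B)\sqrt{\frac{\ln(1/\delta)}{2n}},
\qquad
\beta=\frac{2\max(1,4K^2)^2}{\kappa\min(\mu,\lambda)}. \tag{1}
$$

Here $\kappa>0$ comes from the norm comparison $\kappa(a+b)^2\le a^2+b^2$, so the best value allowed by the original proof is $\kappa=1/2$.

Two families of stability arguments give bounds of this kind. The first, used in [11], is due to Bousquet and Elisseeff [3]. It bounds the mean of the gap by exchanging a training example with an independent "ghost" example. It then bounds the deviation from the mean by McDiarmid's inequality [10], which rests on a martingale decomposition over the $n$ examples. Combined with the direct strong convexity proof of stability (see e.g. [15]), this is the simplest earlier route to (1) that we know.

The second family improves the dependence on the stability parameter. It starts with Feldman and Vondrák [6], continues in [4,7], and leads to the logarithm-free bounds of Nguyen-Cung and Nguyen [12,13]. These proofs are more elaborate. As stated, their conclusions do not imply (1), because the coefficient of $B$ is larger.

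Our proof weights the sample by $e^{tG}$, where $G$ is the gap. The weight is symmetric in the examples, so the weighted mean of $G$ can be computed from the first example alone. By stability, the weight hardly depends on that example, so this mean is small. Since it is also the derivative of $\ln\mathbb E e^{tG}$, a tail bound follows by integration.

The closest earlier argument is that of [6]. Building on work in differential privacy [1,14,16], it draws many independent samples and selects one with probability exponential in its gap. We take the idea of exponential weights from there, but apply it directly to the law of one sample. Deriving concentration from a differential inequality for the moment generating function is also a known device, used for instance by Chatterjee [5].

Our contribution has two parts:

1. We prove (1) from two short lemmas, one deterministic and one about a pair of bounded random variables. Both are proved in full.
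2. The same proof replaces both $2\beta$ and $4\beta$ in (1) by $1/\mu+16K^4/\lambda$, which is at most $\beta/2$.

Section 2 recalls the learning problem. Section 3 contains the proof, Section 4 compares it with earlier ones, and Section 5 concludes.

## 2. The ME² learning problem

### 2.1. Problem formulation

Fix $K,B,\mu,\lambda>0$, and let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le K\}$. Let $c\in\mathcal X$ be a fixed positive example. The negative examples $S=(x_1,\dots,x_n)$ are drawn i.i.d. from a distribution $P_-$ on $\mathcal X$.

Let $\Theta$ be the closed convex set of pairs $\theta=(M,R)$ in which $M$ is a symmetric positive semi-definite (PSD) $d\times d$ matrix and $0\le R\le B$. With $[a]_+=\max(a,0)$, the loss and the two risks are

$$
\ell(\theta,x)=\big[R-(x-c)^TM(x-c)\big]_+,\qquad
L(\theta)=\mathbb E_{x\sim P_-}\ell(\theta,x),\qquad
\hat L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i).
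$$

We measure parameters in the Euclidean norm $\|(M,R)\|^2=\lambda\|M\|_F^2+\mu R^2$. The regularizer $\mu(B-R)^2+\lambda\|M-I\|_F^2$ is then the squared distance to $\theta_0=(I,B)$. Thus ME² (Problem 5 of [11]) returns the minimizer $\theta_S$ over $\Theta$ of

$$
F_S(\theta)=\hat L_S(\theta)+\|\theta-\theta_0\|^2. \tag{2}
$$

### 2.2. Elementary properties

The PSD constraint is not written into Problem 5 of [11], but it does not affect the solution. Indeed, symmetrize an arbitrary $M$ and set its negative eigenvalues to zero. This increases no loss, and it strictly decreases $\|M-I\|_F$ unless $M$ was already symmetric PSD.

The loss is convex in $\theta$, so $F_S$ is continuous, coercive and strictly convex. Hence $\theta_S$ exists, is unique, and does not depend on the order of the examples. It lies in a fixed compact set, since $\|\theta_S-\theta_0\|^2\le F_S(\theta_0)\le B$. By uniqueness it is therefore continuous in $S$, which settles measurability.

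Finally, set

$$
A=\frac1\mu+\frac{16K^4}{\lambda}.
$$

For $\theta,\theta'\in\Theta$ and $x\in\mathcal X$, the bound $\|x-c\|_2\le 2K$ and the Cauchy–Schwarz inequality give

$$
0\le\ell(\theta,x)\le B,\qquad
|\ell(\theta,x)-\ell(\theta',x)|\le |R-R'|+4K^2\|M-M'\|_F\le\sqrt A\,\|\theta-\theta'\|. \tag{3}
$$

Our normalization of $\ell$ matches the slack-variable formulation of ME². The formula for $\ell$ printed in [11] has a further factor $1/n$. Convexity and (3) are preserved by that factor, so the proof below covers both readings.

## 3. Generalization guarantees

### 3.1. Stability under the deletion of one example

Let $\theta'$ be the minimizer over $\Theta$ of $F'=F_S-\frac1n\ell(\cdot,x_1)$. It depends only on $x_2,\dots,x_n$. Our first lemma is the standard strong convexity estimate [3,15].

**Lemma 1.** *For all $S\in\mathcal X^n$ and $x\in\mathcal X$,*

$$
|\ell(\theta_S,x)-\ell(\theta',x)|\le \frac{A}{2n}.
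$$

**Proof.** Let $f$ be $F_S$ or $F'$, and let $\theta$ be its minimizer. Since $f$ is a convex function plus $\|\cdot-\theta_0\|^2$, for $\eta\in\Theta$ and $0<s<1$ we have

$$
f(\theta)\le f\big((1-s)\theta+s\eta\big)\le(1-s)f(\theta)+sf(\eta)-s(1-s)\|\eta-\theta\|^2 .
$$

Rearranging, dividing by $s$ and letting $s\to0$ gives $\|\eta-\theta\|^2\le f(\eta)-f(\theta)$. Add this inequality for $(f,\eta)=(F_S,\theta')$ and for $(f,\eta)=(F',\theta_S)$, and use (3):

$$
2\|\theta_S-\theta'\|^2\le\frac{\ell(\theta',x_1)-\ell(\theta_S,x_1)}{n}\le\frac{\sqrt A}{n}\|\theta_S-\theta'\|.
$$

So $\|\theta_S-\theta'\|\le\sqrt A/(2n)$, and (3) gives the claim. □

### 3.2. Generalization bound

The second lemma bounds how far an exponential weight can move a mean. It is a two-variable form of the usual proof of Hoeffding's lemma [2,8].

**Lemma 2.** *Let $U$ and $W$ be random variables with values in intervals of lengths $u$ and $w$. If $\mathbb EU=0$, then*

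$$
\mathbb E[Ue^W]\le\frac{uw}{4}\,\mathbb E[e^W].
$$

**Proof.** Let $h(s)=\mathbb E[Ue^{sW}]/\mathbb E[e^{sW}]$. By the quotient rule, $h'(s)$ is the covariance of $U$ and $W$ under the probability measure with density $e^{sW}/\mathbb E[e^{sW}]$. A variable confined to an interval stays within half its length of the midpoint, so the two standard deviations are at most $u/2$ and $w/2$. Hence $h'\le uw/4$ by Cauchy–Schwarz. As $h(0)=0$, we get $h(1)\le uw/4$. □

We can now prove the main result.

**Theorem 1.** *In the setting of Section 2, let $n\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$,*

$$
L(\theta_S)\le\hat L_S(\theta_S)+\frac An+\sqrt{\frac{B(B+2A)\ln(1/\delta)}{2n}} .
$$

**Proof.** Write $G_i=L(\theta_S)-\ell(\theta_S,x_i)$, so that the gap is $G=\frac1n\sum_iG_i$. Put $v=B(B+2A)/(4n)$.

First fix $x_2,\dots,x_n$, and hence $\theta'$, and let only $x_1$ be random. Set $U_i=L(\theta')-\ell(\theta',x_i)$. By Lemma 1,

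$$
|G_i-U_i|\le A/n\qquad\text{for all } i.
$$

The variables $U_2,\dots,U_n$ are constant, while $U_1$ has mean zero and lies in an interval of length $B$. Therefore $G$ lies in an interval of length $(B+2A)/n$. For $t\ge0$, Lemma 2 with $U=U_1$ and $W=tG$ gives

$$
\mathbb E_{x_1}\big[G_1e^{tG}\big]\le\mathbb E_{x_1}\Big[\Big(\frac An+U_1\Big)e^{tG}\Big]\le\Big(\frac An+vt\Big)\mathbb E_{x_1}\big[e^{tG}\big]. \tag{4}
$$

Now let the whole sample be random, and set $\varphi(t)=\mathbb E[e^{tG}]$. Since $|G|\le B$, we may differentiate under the expectation. Swapping $x_1$ and $x_i$ preserves $G$ and the law of $S$, and turns $G_1$ into $G_i$. Hence $\mathbb E[G_ie^{tG}]$ does not depend on $i$, and averaging (4) yields

$$
\varphi'(t)=\mathbb E\big[Ge^{tG}\big]=\mathbb E\big[G_1e^{tG}\big]\le\Big(\frac An+vt\Big)\varphi(t). \tag{5}
$$

Since $\varphi(0)=1$, integration gives $\ln\varphi(t)\le tA/n+vt^2/2$. For $\varepsilon>0$, Markov's inequality with $t=\varepsilon/v$ then gives

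$$
\mathbb P\big(G>A/n+\varepsilon\big)\le e^{-t\varepsilon+vt^2/2}=e^{-\varepsilon^2/(2v)}.
$$

Take $\varepsilon=\sqrt{2v\ln(1/\delta)}$. □

**Corollary 1 (Theorem 2 of [11], with smaller constants).** *Under the assumptions of Theorem 1, define $\beta$ as in (1) with any $0<\kappa\le1/2$. With probability at least $1-\delta$,*

$$
L(\theta_S)\le\hat L_S(\theta_S)+\frac{\beta}{2n}+\Big(\frac\beta2+B\Big)\sqrt{\frac{\ln(1/\delta)}{2n}} .
$$

*In particular, (1) holds.*

**Proof.** We have $\sqrt{B(B+2A)}\le A+B$ and $A\le 2\max(1,4K^2)^2/\min(\mu,\lambda)=\kappa\beta\le\beta/2$. □

As in [11], a union bound treats $p$ fixed centers simultaneously, with $\ln(p/\delta)$ in place of $\ln(1/\delta)$.

## 4. Comparison with earlier proofs

Table 1 lists what each argument requires once the tools it cites are unfolded. All three also use a stability estimate and the resulting bound on how much one example can change the gap.

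**Table 1.** Steps leading from stability to a tail bound.

| | Bousquet–Elisseeff [3], used in [11] | Feldman–Vondrák [6] | Section 3 |
|---|---|---|---|
| Additional randomness | Ghost example | Ghost example, many samples, random index | None |
| Mean of the gap | Separate exchange argument | Exchange argument for the selected sample | No separate step |
| Passage from one example to the sample | Doob martingale and $n$ successive conditionings | Privacy and accuracy of the exponential mechanism | Symmetry, in (5) |
| Last step | Hoeffding's lemma and Markov's inequality | Conversion of an expected maximum into a tail bound | Lemma 2, integration and Markov's inequality |

The saving over the classical proof has a specific source. McDiarmid's inequality treats $G$ as an arbitrary function with bounded differences. Its proof visits every coordinate, and it says nothing about the mean. But $G$ is an average of exchangeable terms, each nearly centered in its own example. Inequality (5) uses this structure at every $t\ge 0$, whereas the classical proof uses it only to bound $\mathbb EG$, which is the case $t=0$. Lemma 2 takes the place of Hoeffding's lemma at the same cost, and the martingale and the ghost example disappear.

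On the deterministic side, working in the norm of the regularizer removes the norm comparison of [11], and the dual problem is not needed to bound the loss. These two simplifications are routine.

The resulting bound is also sharper. For fixed $B$, the deviation term in Theorem 1 grows like $\sqrt A$, while that of (1) grows linearly in $\beta$. This order of growth is already in [6], where a $\gamma$-uniformly stable algorithm with loss in $[0,1]$ is shown to have gap at most $8\sqrt{(2\gamma+1/n)\ln(8/\delta)}$ with probability at least $1-\delta$. Our argument obtains it together with the exact coefficient of $B$ required by (1): as $A\to0$, Theorem 1 reduces to Hoeffding's bound $B\sqrt{\ln(1/\delta)/(2n)}$. We do not claim an optimal dependence on $A$, and under weak regularization the bounds of [4,7,12,13] can be of smaller order.

One could also use Rademacher complexity for linear classes [9]. That route leaves an additive term of order $n^{-1/2}$ that does not depend on $\delta$, so it does not directly give (1) at every confidence level.

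## 5. Conclusion

For bounded i.i.d. data, we have proved the generalization bound of ME² with smaller constants, by deleting one example and integrating one differential inequality. The proof of Theorem 1 uses only the boundedness of the loss, the symmetry of the algorithm and Lemma 1. Like the original result, it concerns the hinge risk on negative examples. It does not address the error of the full nearest-ellipsoid classifier.
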